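# Singularity-free pseudo velocities for planar vehicles: the limit of two skates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Appellian description of a nonholonomic vehicle requires pseudo velocities that determine all admissible velocities. For the single track model, which has two skates, Qin et al. found a choice that is nowhere singular. It is determined here how far this extends to planar vehicles with $h$ skates and $n$ fully rotating internal angles whose no-slip constraints are independent in every configuration. Two constraints can always be eliminated without singularity by an explicit formula. For three constraints this already fails on a platform with three gear-coupled casters. The minimal number $r=n+3-h\ge1$ of pseudo velocities suffices for all such vehicles exactly when $h\le2$, or $r=1$, or $r\in\{3,7\}$ and $h\le4$. For every $h\ge3$ there are vehicles in which only two of the $h$ constraints can be eliminated. They exist exactly when $h-2\le\rho(n+1)\le r$, where $\rho$ is the Radon–Hurwitz number.

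**Keywords:** Appellian approach · Nonholonomic system · Pseudo velocities · Singularities

## 1 Introduction

At the end of the nineteenth century, Gibbs [1] and Appell [2] showed how to remove the reaction forces of rolling from the equations of motion. The modeler selects a few linear combinations of the generalized velocities, called *pseudo velocities*, and these replace both the generalized velocities and the kinematic constraints. More than a century later, Qin, Zhang, Takács, Stépán and Orosz [3] used this approach to build automobile models with the fewest possible state variables.

The approach breaks down wherever the pseudo velocities fail to determine the generalized velocities. For the single track model, it is shown in [3, Sect. 6.1] that the yaw rate fails in rectilinear motion, that the longitudinal speed fails at a steering angle of $\pi/2$, and that the speed of the front wheel never fails. The authors point out that they have no recipe for finding such a choice. This raises two questions. Does a singularity-free choice exist whenever the constraints are independent? If it does not, how many constraints can still be eliminated?

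In mobile robotics, kinematic models and their singularities have been studied class by class, for example for single-body robots [4, 5, 6] and for vehicles with trailers [7, 8]. These works concern a loss of rank of the constraints, or particular choices of velocities and motors. In optimization, null space bases are continued by Householder reflections [9], and Byrd and Schnabel [10] proved that in general no basis depends continuously on an arbitrary matrix of full rank. That result does not settle our questions, since the constraint matrices of a vehicle form a very special family. Topological obstructions are also known for inverse kinematics [11] and for feedback stabilization [12]. We are not aware of earlier lower bounds for planar vehicles that apply to every choice of pseudo velocities.

This paper answers both questions in the worst case, for planar vehicles with fully rotating internal angles and everywhere independent constraints. The first contribution consists of two recipes. One eliminates two constraints from any such vehicle. The other eliminates all constraints when the bodies form a freely hinged tree.

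The second contribution is a counterexample of the smallest possible size. It is a platform with three gear-coupled casters, for which every minimal choice of pseudo velocities is singular somewhere.

The third contribution is a realization theorem. By adding skates to the single track model, one can give the admissible velocities any topology that is compatible with independent constraints. This leads to the exact conditions in the abstract. In particular, two, the number of skates in [3], is the largest number of constraints whose elimination can be guaranteed, however many skates are present. The topological tools are classical and are mainly due to Adams [13], Bredon and Kosinski [14], and James [15].

Section 2 defines the vehicles. The recipes are given in Section 3, the caster platform in Section 4, the realization theorem in Section 5, and the sharp bounds in Section 6. Each of these sections states its results first and derives them in subsections. Section 7 discusses rigid wheels and bounded joints, and Section 8 concludes the paper.

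## 2 Pseudo Velocities of Planar Vehicles

In this section we describe the class of models and the quantity to be bounded.

### 2.1 Constraints and Admissible Velocities

A *vehicle* has a chassis with position $(x,y)$ and yaw angle $\psi$, and it has $n$ internal angles
$$\theta=(\theta_1,\dots,\theta_n)\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n .$$
It carries $h$ skates. In the chassis frame, skate $j$ has contact point $(X_j,Y_j)$ and blade angle $\gamma_j$ (modulo $2\pi$). These are smooth functions of $\theta$, so hinges, gears and cams are all allowed. Collisions between parts are ignored.

Let $u$ and $v$ be the longitudinal and lateral velocities of the chassis origin, and let $\omega=\dot\psi$. The vector $\nu=(u,v,\omega,\dot\theta)\in\mathbb R^{n+3}$ differs from the vector of generalized velocities only by a rotation. The skates do not slip sideways:
$$
-(u-\omega Y_j+\dot X_j)\sin\gamma_j+(v+\omega X_j+\dot Y_j)\cos\gamma_j=0,\qquad j=1,\dots,h. \tag{1}
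$$
We write (1) as $\mathbf A(\theta)\nu=0$. The vehicle is *regular* if $\mathbf A(\theta)$ has rank $h$ for all $\theta$. The space of admissible velocities $D_\theta=\ker\mathbf A(\theta)$ then has dimension
$$r=n+3-h .$$
We assume $n\ge1$ and $r\ge1$ in all statements. The force-driven model with steering torque in [3, Sect. 4.4] is regular, with $n=1$ and $h=r=2$.

### 2.2 Singularity-free Choices

Consider $m$ pseudo velocities $\sigma=\mathbf B\nu$, where the $m\times(n+3)$ matrix $\mathbf B$ depends continuously on the configuration and on time. In particular, $\mathbf B$ is periodic in the angles. The choice is *singularity-free* if
$$
\mathbf C=\begin{bmatrix}\mathbf A\\ \mathbf B\end{bmatrix}
$$
has rank $n+3$ everywhere. For $m=r$ this is the condition $\det\mathbf C\neq0$ of [3].

Let $m_*$ be the least $m$ for which a singularity-free choice exists. Clearly $r\le m_*\le n+3$. We say that $n+3-m_*$ constraints *can be eliminated*. The other $m_*-r$ survive as linear relations among the pseudo velocities.

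By freezing $x,y,\psi$ and time, we may assume that $\mathbf B$ depends on $\theta$ only. By uniform approximation, we may assume that it is smooth.

The spaces $D_\theta$ form a vector bundle $D$ of rank $r$ over $\mathbb T^n$. Write $\varepsilon^k$ for the trivial bundle of rank $k$. A choice is singularity-free exactly when $\mathbf B$ is injective on every $D_\theta$. Taking the orthogonal complement of its image, we obtain
$$
m_*\le m\iff D\oplus G\cong\varepsilon^m\ \text{ for some bundle } G. \tag{2}
$$
In particular, $m_*=r$ if and only if $D$ is trivial.

A bundle is *stably trivial* if it becomes trivial after adding some $\varepsilon^k$. The rows of $\mathbf A$ give $D\oplus\varepsilon^h\cong\varepsilon^{n+3}$, so $D$ is always stably trivial.

## 3 Recipes for Avoiding Singularities

In this section we extend the singularity-free choice of [3] in two directions. Both proofs are constructive.

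**Theorem 1.** *A regular vehicle has $m_*=r$ if $h\le2$, and $m_*\le n+1$ if $h\ge2$.*

**Theorem 2.** *Let a regular vehicle consist of $n+1$ rigid bodies joined into a tree by $n$ independent, fully rotating hinges, with each skate fixed to one body. Then $m_*=r$.*

### 3.1 Eliminating Two Constraints

Let $a:\mathbb T^n\to\mathbb R^N$ be a smooth unit vector, where $N\ge n+2$. Its image has measure zero in the sphere $S^{N-1}$. Hence almost every constant unit vector $p$ satisfies $a(\theta)\neq-p$ for all $\theta$. The Householder reflection
$$
\mathbf H=\mathbf I-2\,\frac{(a+p)(a+p)^{\mathsf T}}{|a+p|^2} \tag{3}
$$
is then smooth on the whole torus. It maps $a$ to $-p$, and so it maps $a^\perp$ onto the fixed hyperplane $p^\perp$.

Orthonormalize the first two rows of $\mathbf A$ to get $a_1,a_2$. Applying (3) to $a_1$ in $\mathbb R^{n+3}$ gives $p_1$ and $\mathbf H_1$. Applying it to $\mathbf H_1a_2$ in $p_1^\perp\cong\mathbb R^{n+2}$ gives $p_2$ and $\mathbf H_2$. Take as pseudo velocities the $n+1$ components of $\mathbf H_2\mathbf H_1\nu$ along a fixed orthonormal basis of $\{p_1,p_2\}^\perp$. They determine every $\nu$ orthogonal to $a_1$ and $a_2$, and hence every admissible $\nu$.

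Thus $m_*\le n+1$, and $n+1=r$ when $h=2$. For $h<2$ we use only $h$ reflections. This proves Theorem 1. ∎

A third step would involve a map $\mathbb T^n\to S^n$, which may be onto.

The same argument gives a standard cancellation rule:
$$
\text{a stably trivial bundle of rank greater than } n \text{ over } \mathbb T^n \text{ is trivial.} \tag{4}
$$
Indeed, let $E$ be such a bundle, with $E\oplus\varepsilon^k\cong\varepsilon^N$ and $k\ge1$. Then $N\ge n+2$, and $E\oplus\varepsilon^{k-1}$ has the form $a^\perp$. It is trivial by (3), and we may repeat the step.

### 3.2 Hinged Trees

We prove Theorem 2 by removing one body at a time. For a single body, the constraints have constant coefficients in $(u,v,\omega)$, and a constant $\mathbf B$ works.

Otherwise, consider an end body of the tree, with hinge H and yaw rate $\Omega$. Its constraints read
$$\mathbf n_j\cdot\mathbf v_{\rm H}+l_j\Omega=0,$$
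where the blade normals $\mathbf n_j$ are fixed in the body and the $l_j$ are constants. Call the body *removable* if it has no skate, or if it has exactly one skate and $l_j\ne0$. If it is not removable, a nontrivial combination of its constraints reads $\mathbf w\cdot\mathbf v_{\rm H}=0$. The vector $\mathbf w$ is fixed in the body, and it is nonzero by regularity.

Suppose that two end bodies are not removable, with hinges H, H′ and vectors $\mathbf w,\mathbf w'$. Turn the bodies so that all hinges of the chain from H to H′ lie on one line, and so that $\mathbf w$ and $\mathbf w'$ are parallel to that line. By rigidity, H and H′ have the same velocity component along the line. The two combinations of constraints are then proportional, which contradicts regularity.

A tree with at least two bodies has at least two ends, so a removable body exists. The rest of the vehicle is a regular tree and has a minimal singularity-free choice by induction. If the removed body has a skate, its constraint determines $\Omega$. If it has none, we add $\Omega$ to the pseudo velocities. ∎

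In the single track model the chassis is removable and the front skate remains. The recipe therefore returns the front wheel speed found in [3], together with the yaw rate of that wheel.

## 4 A Platform with Three Casters

In this section we show that one gear coupling destroys the conclusion of Theorem 2.

A rigid platform carries three casters with trail $e>0$. Their pivots are at $R(\cos\beta_j,\sin\beta_j)$, where $\beta_j=2\pi j/3$ and $j=1,2,3$. The contact points are
$$
X_j=R\cos\beta_j-e\cos\gamma_j,\qquad Y_j=R\sin\beta_j-e\sin\gamma_j . \tag{5}
$$
A differential gear keeps the sum of the swivel angles constant:
$$
\gamma_1+\gamma_2+\gamma_3=\phi . \tag{6}
$$
Thus $\theta=(\gamma_1,\gamma_2)$, $n=2$, $h=3$ and $r=2$. Define
$$
\chi_k=\frac{\phi+2\pi k}{3},\qquad K=\#\{k\in\{0,1,2\}: R\cos\chi_k>e\}.
$$

**Theorem 3.** *The platform is regular if and only if $R\cos\chi_k\ne e$ for $k=0,1,2$. In that case:*

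1. *If $K=0$, then $m_*=2$.*
2. *If $K\ge1$, then $m_*=3$. Moreover, for each single pseudo velocity there is a configuration at which it vanishes on all admissible velocities.*
3. *Let $L$ be a positive integer. Let $f(\gamma_1,\gamma_2)\in\mathbb R^3$ be a smooth, nowhere zero, admissible chassis velocity $(u,v,\omega)$ on $[0,2\pi L]^2$, not necessarily periodic. Then*
$$
\max_{[0,2\pi L]^2}\ \max_{i=1,2}\ \frac{|\partial f/\partial\gamma_i|}{|f|}\ \ge\ \frac{KL}{2}. \tag{7}
$$

For example, $\phi=0$ and any trail $0<e<R$ give a regular platform with $K=1$. If $e<R/2$, then $K\ge1$ for every $\phi$, since some $\chi_k$ lies within $\pi/3$ of zero modulo $2\pi$.

Part 2 also has a physical meaning. The virtual power of an actuator is a linear form in $\nu$. Hence every actuator whose generalized force depends continuously on the configuration has a dead point, wherever it is mounted.

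Part 3 gives the price of unwrapping the angles. For any smooth nonsingular choice on the square, the chassis velocity produced by $\sigma=(1,0)$ is such an $f$. Its components are coefficients of the Appell equations, and their relative derivatives must grow at least linearly with the number of turns covered.

### 4.1 Reduction to One Constraint

Substituting (5) into (1) gives
$$
e\dot\gamma_j=-u\sin\gamma_j+v\cos\gamma_j+\omega\big(R\cos(\gamma_j-\beta_j)-e\big).
$$
The first two equations determine $\dot\gamma_1$ and $\dot\gamma_2$. By (6), the sum of all three is $a\cdot(u,v,\omega)=0$, where
$$
a=\Big(-\sum_j\sin\gamma_j,\ \ \sum_j\cos\gamma_j,\ \ R\sum_j\cos(\gamma_j-\beta_j)-3e\Big).
$$
The platform is therefore regular exactly when $a$ never vanishes. In that case $D\cong a^\perp\subset\varepsilon^3$, and the choice $(u,v,\omega)$ shows that $m_*\le3$.

Put $z_j=\exp(\mathrm i\gamma_j)$. The first two components of $a$ vanish when $z_1+z_2+z_3=0$, that is, when the $z_j$ form an equilateral triangle. By (6), this happens at the six points
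$$
\gamma_j=\chi_k+s\beta_j,\qquad k=0,1,2,\quad s=\pm1 .
$$
At these points the third component of $a$ equals $3(R\cos\chi_k-e)$ for $s=1$, and $-3e$ for $s=-1$. This proves the regularity criterion.

### 4.2 Degree of the Constraint

Let $\hat a=a/|a|:\mathbb T^2\to S^2$. The pole $(0,0,1)$ has exactly $K$ preimages, all with $s=1$.

Regard the first two components of $a$ as the complex number $\mathrm i(z_1+z_2+z_3)$. Its derivatives with respect to $\gamma_1$ and $\gamma_2$ are $z_3-z_1$ and $z_3-z_2$. The Jacobian determinant is thus twice the signed area of the triangle $z_1z_2z_3$. This equals $3\sqrt3/2$ at each preimage, so
$$
\deg\hat a=K . \tag{8}
$$
If $K=0$, then $\hat a$ misses the pole, and (3) with $p=(0,0,-1)$ trivializes $D$. This proves part 1.

### 4.3 The Obstruction

Let $f$ be as in part 3, and put $\hat f=f/|f|$ and $\hat g=\hat a\times\hat f$. Write $\partial_i=\partial/\partial\gamma_i$. Since $\hat f,\hat g,\hat a$ are orthonormal,
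$$\partial_i\hat f\cdot\partial_j\hat g=(\hat f\cdot\partial_i\hat a)(\hat g\cdot\partial_j\hat a).$$
This gives the Mermin–Ho identity [16]
$$
\partial_1(\hat f\cdot\partial_2\hat g)-\partial_2(\hat f\cdot\partial_1\hat g)=\hat a\cdot(\partial_1\hat a\times\partial_2\hat a).
$$
Integrating over the square and using (8) and Green's theorem, we obtain
$$
4\pi KL^2=\oint\hat f\cdot \mathrm d\hat g=-\oint\hat g\cdot \mathrm d\hat f . \tag{9}
$$
The boundary has length $8\pi L$, and $|\partial_i\hat f|\le|\partial_if|/|f|$. This proves (7).

On $D$, a pseudo velocity has the form $f\cdot(u,v,\omega)$ with a unique continuous periodic $f\perp a$. Suppose that $f$ never vanishes. We can smooth it and project it back to $a^\perp$ without creating zeros. Opposite sides of the square then cancel in (9), so $K=0$. For $K\ge1$, every pseudo velocity therefore vanishes on some $D_\theta$, and two of them cannot be singularity-free. This proves part 2. ∎

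The degree count parallels that of Haldane's honeycomb model [17]. Here the six equilateral configurations play the role of the Dirac points.

## 5 Single Track Models with Additional Skates

In this section we show that stable triviality is the only restriction on the topology of $D$. This is not immediate, because a constraint has $n+3$ coefficients while a skate offers only three design functions.

**Theorem 4.** *Let $h\ge2$. Every stably trivial bundle of rank $r=n+3-h$ over $\mathbb T^n$ is isomorphic to the bundle $D$ of a regular vehicle with $h$ skates and $n$ internal angles. The vehicle can be taken to be the single track model with $h-2$ additional skates, for which $X_j$, $Y_j$ and $\tan\gamma_j$ are trigonometric polynomials in $\theta$.*

Trigonometric polynomials can be generated by finitely many gears and Scotch yokes. The construction uses small, rapid oscillations, in the spirit of the corrugations of Nash and Gromov [18, 19]. It is an existence proof and is not meant as a practical design.

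### 5.1 Oscillating Skates

Let $X,Y,Z,\alpha$ be trigonometric polynomials on $\mathbb T^n$. Fix an index $k$ and a positive integer $\lambda$. With $\vartheta=\lambda^2\theta_k$, define the trigonometric polynomials
$$
\begin{aligned}
\tilde X&=X+\lambda^{-1}\sin\vartheta,\\
\tilde Y&=Y+\lambda^{-1}Z\sin\vartheta-\tfrac12\lambda^{-2}\alpha\sin2\vartheta,\\
\tilde Z&=Z-2\lambda^{-1}\alpha\cos\vartheta .
\end{aligned} \tag{10}
$$
In $\mathrm d\tilde Y-\tilde Z\,\mathrm d\tilde X$, the two terms $\lambda Z\cos\vartheta\,\mathrm d\theta_k$ cancel. Using $2\cos^2\vartheta-\cos2\vartheta=1$, we find
$$
\begin{aligned}
\mathrm d\tilde Y-\tilde Z\,\mathrm d\tilde X={}&\mathrm dY-Z\,\mathrm dX+\alpha\,\mathrm d\theta_k\\
&+\lambda^{-1}(\sin\vartheta\,\mathrm dZ+2\alpha\cos\vartheta\,\mathrm dX)-\tfrac12\lambda^{-2}\sin2\vartheta\,\mathrm d\alpha .
\end{aligned} \tag{11}
$$
Thus (10) adds $\alpha\,\mathrm d\theta_k$ to the form $\mathrm dY-Z\,\mathrm dX$, up to an error. This error and the changes in $X,Y,Z$ tend uniformly to zero as $\lambda\to\infty$.

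### 5.2 Construction of the Vehicle

Let $E$ be the given bundle. By (4), $E\oplus\varepsilon^{h-2}\cong\varepsilon^{n+1}$. Hence $E\cong\ker\mathbf M$ for an $(h-2)\times(n+1)$ matrix $\mathbf M(\theta)$ of full rank.

Any matrix function uniformly close enough to $\mathbf M$ is joined to it by a segment of full rank matrices, so its kernel is also isomorphic to $E$. We may therefore assume that the entries of $\mathbf M$ are trigonometric polynomials. It also suffices to realize $\mathbf M$ approximately.

Place the rear skate at $(0,0)$ with blade angle $0$. Place the front skate at $(l,0)$, $l>0$, with blade angle $\theta_1$. Their constraints are independent, and their solutions are
$$
u=\hat\sigma\cos\theta_1,\qquad v=0,\qquad\omega=\frac{\hat\sigma}{l}\sin\theta_1,
$$
with arbitrary $(\hat\sigma,\dot\theta)\in\mathbb R^{n+1}$. Here $\hat\sigma$ is the front wheel speed.

Now add a skate at $(X,Y)$ with blade angle $\gamma=\arctan Z$. After division by $\cos\gamma$, its constraint (1) becomes
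$$
\Big(\frac{X+ZY}{l}\sin\theta_1-Z\cos\theta_1\Big)\hat\sigma+\dot Y-Z\dot X=0 . \tag{12}
$$
Let $(b_0,b_1,\dots,b_n)$ be a row of $\mathbf M$. Start from
$$
X=l\,b_0\sin\theta_1,\qquad Y=0,\qquad Z=-b_0\cos\theta_1 ,
$$
so that the coefficient of $\hat\sigma$ in (12) equals $b_0$. For these initial functions, define $\alpha_1,\dots,\alpha_n$ by
$$
\sum_{k=1}^n\alpha_k\,\mathrm d\theta_k=\sum_{k=1}^n b_k\,\mathrm d\theta_k-(\mathrm dY-Z\,\mathrm dX).
$$
Apply (10) successively for $k=1,\dots,n$, with $\alpha=\alpha_k$. Choose each $\lambda$ large after the previous ones have been fixed. By (11), the final coefficients of $\dot\theta_1,\dots,\dot\theta_n$ in (12) are as close to $b_1,\dots,b_n$ as we wish. The coefficient of $\hat\sigma$ contains no derivatives, so it stays close to $b_0$.

We add one such skate for each row of $\mathbf M$. The resulting $h-2$ constraints are independent on the solution space of the first two, and their kernel is isomorphic to $E$. This proves Theorem 4. ∎

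## 6 Sharp Bounds on the Number of Pseudo Velocities

By Theorem 1, a regular vehicle with $h\ge2$ satisfies $r\le m_*\le n+1$. In this section we determine when the lower value is guaranteed and when the upper value occurs.

For $N=2^{4a+b}N'$ with $N'$ odd and $0\le b\le3$, the Radon–Hurwitz number is
$$\rho(N)=8a+2^b .$$

**Theorem 5.** *All regular vehicles with $h$ skates and $n$ internal angles have $m_*=r$ if and only if*
$$
h\le2,\qquad\text{or}\qquad r=1,\qquad\text{or}\qquad r\in\{3,7\}\ \text{ and }\ h\le4 .
$$

In particular, a counterexample needs $h\ge3$ and $n\ge2$. The platform of Section 4 is minimal in both numbers.

**Theorem 6.** *Let $h\ge3$. A regular vehicle with $h$ skates, $n$ internal angles and $m_*=n+1$ exists if and only if*
$$
h-2\ \le\ \rho(n+1)\ \le\ r . \tag{13}
$$
*Consequently, for every $h\ge3$ there is a regular vehicle in which only two of the $h$ constraints can be eliminated.*

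The consequence follows by taking $n+1$ to be a large power of two. Along these values $\rho$ tends to infinity, while $\rho(N)\le2\log_2N+2$. The same inequality shows that the worst case requires $n+1\ge2^{(h-4)/2}$. Table 1 lists the smallest solutions of (13).

**Table 1.** Smallest vehicles in which only two constraints can be eliminated.

| Skates $h$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| Internal angles $n$ | 2 | 5 | 11 | 11 | 15 | 15 | 15 | 23 | 31 | 31 |
| Needed locally, $r$ | 2 | 4 | 9 | 8 | 11 | 10 | 9 | 16 | 23 | 22 |
| Needed globally, $m_*$ | 3 | 6 | 12 | 12 | 16 | 16 | 16 | 24 | 32 | 32 |

### 6.1 Topological Tools

We use the following published facts. Sections of a bundle are called independent if they are linearly independent at every point.

- **(F1)** The tangent bundle $TS^n$ has $\rho(n+1)-1$ independent sections and no more. It is trivial exactly for $n=1,3,7$ [13].
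- **(F2)** Maps from a closed connected oriented $n$-manifold to $S^n$ are classified up to homotopy by their degree. For $n\ge2$, oriented rank $k$ bundles over $S^n$ are classified by their clutching classes in $\pi_{n-1}(SO(k))$. Pulling back by a map of degree $d$ multiplies the class by $d$. For odd $n$, the class $\tau_n$ of $TS^n$ satisfies $2\tau_n=0$. For even $n$, the Euler number of $TS^n$ is $2$ [20].
- **(F3)** We have $\pi_4(SO(3))=\mathbb Z_2$ and $\pi_8(SO(7))=\mathbb Z_2\oplus\mathbb Z_2$. The stable groups are $\pi_4(SO)=0$ and $\pi_8(SO)=\mathbb Z_2$ [20, 21, 22].
- **(F4)** The suspension $\Sigma\mathbb T^n$ is homotopy equivalent to a wedge of spheres [23, Prop. 4I.1]. Hence there is a map $S^{n+1}\to\Sigma\mathbb T^n$ of degree one on top homology.

Let $c:\mathbb T^n\to S^n$ be a map of degree one. The following lemmas are proved in the Appendix.

**Lemma 1.** *Let $n\ge2$. If $F$ is a nontrivial bundle over $S^n$, then $c^*F$ is nontrivial.*

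**Lemma 2.** *Let $E$ be a stably trivial bundle of rank $n$ over $\mathbb T^n$. If $n$ is odd, then $E$ is isomorphic to $\varepsilon^n$ or to $c^*TS^n$. For any $n$, if $E$ has $\rho(n+1)$ independent sections, then it is trivial.*

**Lemma 3.** *Let $n\ge3$ be odd and $TS^n\cong F\oplus\varepsilon^j$. Let $G$ be a stably trivial bundle of rank $j$ over $\mathbb T^n$. Then one of the bundles $\varepsilon^{n-j}\oplus G$ and $c^*F\oplus G$ is trivial, and the other is isomorphic to $c^*TS^n$.*

Lemma 1 is standard. Lemma 2 is a version of the Bredon–Kosinski–Thomas theorem; see [14, 24].

### 6.2 When the Minimal Number Suffices

We prove Theorem 5. The case $h\le2$ is Theorem 1. If $r=1$, then $D$ is an orientable line bundle and hence trivial.

Let $r\in\{3,7\}$ and $h\in\{3,4\}$. For $h=3$, the bundle $D\oplus\varepsilon^1$ is trivial by (4). For $h=4$ it is trivial by Lemma 2, because its rank $n=r+1$ is even and so $\rho(n+1)=1$. In both cases $D$ is the orthogonal complement of a unit vector $g:\mathbb T^n\to S^r$. Thus $D\cong g^*TS^r$, which is trivial by (F1).

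In every remaining case there is a nontrivial, stably trivial bundle $F$ of rank $r$ over a sphere $S^s$ with $s\le n=r+h-3$:

- If $r\notin\{1,3,7\}$ and $h\ge3$, take $s=r$ and $F=TS^r$.
- If $r\in\{3,7\}$ and $h\ge5$, take $s=r+2$. By (F3), the map $\pi_{r+1}(SO(r))\to\pi_{r+1}(SO)$ has a nonzero element in its kernel. Use it as the clutching class of $F$.

The pullback of $F$ to $\mathbb T^s$ is nontrivial by Lemma 1. Its further pullback to $\mathbb T^n=\mathbb T^s\times\mathbb T^{n-s}$ is nontrivial too, as one sees by restricting to a copy of $\mathbb T^s$. Theorem 4 realizes this bundle by a regular vehicle, which has $m_*>r$. ∎

### 6.3 When Only Two Constraints Can Be Eliminated

We prove Theorem 6. Put $k=h-3=n-r$ and $\rho=\rho(n+1)$, so that (13) reads $k<\rho\le r$. By (2), $m_*\le n$ holds exactly when $D\oplus G$ is trivial for some $G$ of rank $k$. Any such $G$ is stably trivial, because $D$ is.

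First suppose that (13) fails, and consider any regular vehicle.

- If $k\ge\rho$, then $D\oplus\varepsilon^k$ is trivial by Lemma 2.
- If $r<\rho$, then $\rho\ge2$ and so $n$ is odd. For $n=1$ we have $r=1$, and $D$ is trivial. For $n\ge3$, (F1) gives $TS^n\cong F\oplus\varepsilon^r$ with $F$ of rank $k$. By Lemma 3, one of $\varepsilon^k\oplus D$ and $c^*F\oplus D$ is trivial.

In each case $m_*\le n$.

Now suppose that $k<\rho\le r$. Then $\rho\le n$, so $TS^n$ is nontrivial by (F1), and $c^*TS^n$ is nontrivial by Lemma 1. Since $k<\rho$, we can write $TS^n\cong F\oplus\varepsilon^k$. The bundle $c^*F$ is stably trivial of rank $r$, so Theorem 4 provides a regular vehicle with $D\cong c^*F$.

If $n$ is even, then $k=0$ and $D\cong c^*TS^n$, so $m_*>n$. If $n$ is odd, let $G$ be any stably trivial bundle of rank $k$. The bundle $\varepsilon^r\oplus G$ has $r\ge\rho$ independent sections, so it is trivial by Lemma 2. Lemma 3 then gives
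$$
D\oplus G\cong c^*TS^n ,
$$
which is nontrivial. Again $m_*>n$, and Theorem 1 gives $m_*=n+1$. ∎

## 7 Discussion

In this section we examine two of the modeling assumptions.

### 7.1 Rigid Wheels

Replacing a skate by a rigid wheel, as in [3, Sect. 5], adds a rotation angle and a rolling constraint. That constraint determines the rotation rate from $\nu$. The admissible velocities of the two models therefore correspond linearly and one to one. Freezing the rotation angles in $\mathbf B$ shows that $m_*$ is unchanged. All bounds on $m_*$ thus hold for rigid wheels, with $h$ counting the lateral constraints and $n$ excluding the rotation angles.

### 7.2 Bounded Joints

The lower bounds rely on angles that can make full turns, as those of casters do. Suppose that $b$ of the internal coordinates of a regular vehicle are confined to intervals. The space of internal coordinates then deformation retracts onto $\mathbb T^{n-b}$, and (2) and (4) give
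$$m_*\le\max\{r,\ n-b+1\}.$$
Up to $b+2$ constraints can therefore be eliminated. If all internal coordinates are bounded, then $m_*=r$. In particular, the obstruction does not affect an ordinary automobile with limited steering.

## 8 Conclusion

The singularity-free description of the single track model was extended to all regular planar vehicles with two skates and to all regular hinged trees. It was shown to fail for three gear-coupled casters. For fully rotating internal angles, we found exactly which numbers of skates and angles guarantee a minimal description, and exactly which numbers admit a vehicle where only two constraints can be eliminated.

Two problems remain open. The first is to find the largest possible $m_*$ for the pairs $(n,h)$ where Theorems 5 and 6 only place it strictly between $r$ and $n+1$. The second is to decide whether the worst case of Theorem 6 can be reached for $h\ge4$ by mechanisms as simple as the caster platform.

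## Appendix: Bundles over the Torus

By (F2), all degree one maps $c$ are homotopic, so each proof may use the most convenient one.

### A.1 Proof of Lemma 1

Let $c$ collapse the $(n-1)$-skeleton $W$ of the standard cell structure of $\mathbb T^n$. Consider the cofibration sequence
$$
W\to\mathbb T^n\xrightarrow{\,c\,}S^n\xrightarrow{\,\delta\,}\Sigma W\xrightarrow{\,\iota\,}\Sigma\mathbb T^n .
$$
Together with the map in (F4), $\iota$ defines a map $\Sigma W\vee S^{n+1}\to\Sigma\mathbb T^n$. This is a homology isomorphism of simply connected complexes, and hence a homotopy equivalence. So $\iota$ has a left homotopy inverse. Since $\iota\circ\delta$ is null-homotopic, so is $\delta$.

Let $g$ be the classifying map of $F$. If $c^*F$ is trivial, then $g\circ c$ is null-homotopic, and $g$ factors through $\delta$ up to homotopy. Then $g$ is null-homotopic and $F$ is trivial. ∎

### A.2 Proof of Lemma 2

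For $n=1$, $E$ is an orientable line bundle and is trivial. Let $n\ge2$. By (4), $E\oplus\varepsilon^1$ is trivial, so $E\cong f^\perp=f^*TS^n$ for some $f:\mathbb T^n\to S^n$. Let $d$ be the degree of $f$. By (F2), $E$ is the pullback under $c$ of the bundle with clutching class $d\tau_n$.

If $n$ is even, then $\rho(n+1)=1$. A nowhere zero section forces the Euler number $2d$ to vanish, and then $E$ is trivial.

If $n$ is odd, then $2\tau_n=0$. Hence $E\cong\varepsilon^n$ for even $d$, and $E\cong c^*TS^n$ for odd $d$. It remains to show that $d$ is even when $E$ has $\rho=\rho(n+1)$ independent sections. We use the intrinsic join of James [15].

The sections give an $(n+1)\times(\rho+1)$ matrix $\mathbf P(\theta)$ with orthonormal columns, the first of which is $f(\theta)$. Since $\rho(2n+2)\ge\rho+1$, (F1) gives a $(2n+2)\times(\rho+1)$ matrix $\mathbf Q(z)$, $z\in S^{2n+1}$, with orthonormal columns, the first of which is $z$. The matrix
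$$
\begin{bmatrix}\mathbf P(\theta)\cos s\\ \mathbf Q(z)\sin s\end{bmatrix},\qquad 0\le s\le\frac\pi2,
$$
has orthonormal columns. It is continuous on the join $\mathbb T^n*S^{2n+1}=\Sigma^{2n+2}\mathbb T^n$, and its first column is the iterated suspension of $f$.

Compose it with the degree one map $S^{3n+2}\to\Sigma^{2n+2}\mathbb T^n$ obtained by suspending the map in (F4). The first column becomes a self-map $f'$ of $S^{3n+2}$ of degree $d$. The other columns are $\rho$ independent sections of $f'^*TS^{3n+2}$.

If $d$ were odd, this bundle would be isomorphic to $TS^{3n+2}$ by (F2), because $3n+2$ is odd. Since $\rho(3n+3)=\rho$, that contradicts (F1). Hence $d$ is even. ∎

### A.3 Proof of Lemma 3

Fix a small ball $U\subset\mathbb T^n$. Choose $c$ to map $U$ homeomorphically onto one hemisphere and the rest of the torus into the other.

Given a rank $n$ bundle over $\mathbb T^n$, trivialize it over $U$, cut it along $\partial U$, and reglue it by a representative of $\tau_n$. Since $n$ is odd, $O(n)=SO(n)\times\{\pm\mathbf I\}$. Any two trivializations over $U$ are therefore homotopic up to the central factor $\pm\mathbf I$, and the operation is well defined on isomorphism classes. It takes $\varepsilon^n$ to $c^*TS^n$. Because $2\tau_n=0$, it takes $c^*TS^n$ back to $\varepsilon^n$.

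Let $g:S^{n-1}\to SO(n-j)$ be a clutching function of $F$. Then $g\oplus\mathbf I_j$ represents $\tau_n$. The bundle $c^*F$ is $\varepsilon^{n-j}$ reglued by $g$. Hence $c^*F\oplus G$ is obtained from $\varepsilon^{n-j}\oplus G$ by the operation above. By Lemma 2, the latter bundle is isomorphic to $\varepsilon^n$ or to $c^*TS^n$, and the operation exchanges these two. ∎
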